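# A Short Proof of the Multiplier Characterization of Robust Solution Sets of Uncertain Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the multiplier characterization of robust solution sets due to Jeyakumar, Lee and Li, including the existence of the multipliers. The setting is theirs: the data are continuous, convex in the decision variable and concave in the uncertain parameters, the uncertainty sets are convex and compact, and a robust Slater point exists. The multipliers, the worst-case parameters and the required subgradients are obtained together, as limits of averages along a subgradient iteration started at a solution. The description of the solution set is then the equality case of one chain of inequalities. The proof uses no duality theorem, minimax theorem, or subdifferential rule for sums or maxima.

**Keywords** Robust convex optimization · optimal solution set · Lagrange multipliers · constant Lagrangian property · subgradient averaging

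**AMS Classification** 90C25, 90C46.

## 1 Introduction

One solution of a convex program carries enough information to describe all the others. Mangasarian [1] and Burke and Ferris [2] made this precise using gradients and subgradients, and a description by Lagrange multipliers was given in [3]. Jeyakumar, Lee and Li [4, Theorem 3.2] extended the multiplier description to programs with uncertain convex–concave data under a Slater condition. Variants under other constraint qualifications appear in [5, 6] and are not considered here.

The substantial step in this theorem is the existence of multipliers. One needs a single value of each uncertain parameter for which the Karush–Kuhn–Tucker conditions hold at the given solution. The proof in [4] combines the subdifferential sum rule, the subdifferential formula for a maximum, a closedness and convexity lemma, Lagrangian duality and a minimax theorem. It can be shortened by applying the Kuhn–Tucker theorem directly to the worst-case functions, but the minimax theorem and the sum rule are then still invoked. Another route rests on the convexity and closedness of a characteristic cone [7].

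The purpose of this paper is to replace these tools by one elementary estimate. We start at the solution and take $N$ subgradient steps with step size $1/N$, each for a violated constraint or a worst-case objective. Expanding a square shows that the iterates stay within distance $N^{-1/2}$ of the solution. The frequencies with which the functions are used give the multipliers, and the means of the parameters used give the worst-case parameters. The only result of convex analysis that we quote is that a finite convex function has a subgradient at every point.

The ingredients come from the study of algorithms. Switching between objective and constraint subgradients is due to Polyak [8], and the estimate on the iterates is the one in Novikoff's analysis of the perceptron [9]. The closest arguments are those of Hazan [10] and Bayandina et al. [11, Theorem 2]. Hazan, following Freund and Schapire [12], averages violated constraints to obtain dual certificates and a proof of the minimax theorem. Bayandina et al. recover approximate multipliers from the steps of a switching method on a bounded set. Related schemes for robust programs are given in [13, 14]. What we add is to start the iteration at the solution, so that it shrinks to that point, and to average separately for each function. The limit is then an exact optimality condition, already split into individual subgradients. The chain of inequalities in Section 3 is the familiar saddle-point argument, and it condenses the computations in [3, 4].

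The paper is organized as follows. Section 2 proves the averaging lemma and the existence of multipliers. Section 3 derives the constant Lagrangian property and the characterization of the robust solution set. Section 4 concludes.

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. If $h(\cdot,z):\mathbb{R}^n\to\mathbb{R}$ is convex, its subdifferential at $y$ is
$$\partial_x h(y,z):=\{p\in\mathbb{R}^n : h(x,z)\ge h(y,z)+\langle p,x-y\rangle \text{ for all } x\in\mathbb{R}^n\}.$$
This set is nonempty for every $y\in\mathbb{R}^n$ [15, Theorem 23.4].

**Lemma 2.1. (Averaging lemma)** *For $i=0,\dots,m$, let $Z_i$ be a nonempty convex compact subset of a Euclidean space. Let $h_i:\mathbb{R}^n\times Z_i\to\mathbb{R}$ be continuous, convex in the first variable and concave in the second. Let $a\in\mathbb{R}^n$, and suppose that*

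(A) *$h_i(a,z)\le 0$ for all $i$ and all $z\in Z_i$;*

(B) *for each $x\in\mathbb{R}^n$ there are $i$ and $z\in Z_i$ with $h_i(x,z)\ge 0$.*

*Then there are $\theta_i\ge0$, $\bar z_i\in Z_i$ and $s_i\in\mathbb{R}^n$ such that $\sum_{i=0}^m\theta_i=1$, $\sum_{i=0}^m s_i=0$ and*
$$\theta_i h_i(x,\bar z_i)\ge\langle s_i,x-a\rangle\qquad\text{for all } x\in\mathbb{R}^n,\ i=0,\dots,m. \tag{1}$$

*Proof.* Translate so that $a=0$. Multiply all the $h_i$ by one positive constant so that $|h_i(x,z)|\le 1/2$ whenever $\|x\|\le2$ and $z\in Z_i$. Then every nonzero $p\in\partial_x h_i(y,z)$ with $\|y\|\le1$ satisfies
$$\|p\|\le h_i(y+p/\|p\|,z)-h_i(y,z)\le 1. \tag{2}$$

Fix an integer $N\ge1$ and set $x_0=0$. For $k=0,\dots,N-1$, use (B) to choose $i_k$ and $z_k\in Z_{i_k}$ with $h_{i_k}(x_k,z_k)\ge0$. Take $p_k\in\partial_x h_{i_k}(x_k,z_k)$ and put
$$x_{k+1}=x_k-p_k/N.$$
By (2) and induction, $\|x_k\|\le k/N$ and $\|p_k\|\le1$. The choice of $z_k$ and $p_k$ gives
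$$h_{i_k}(x,z_k)\ge\langle p_k,x-x_k\rangle\qquad\text{for all } x\in\mathbb{R}^n. \tag{3}$$
Taking $x=0$ and using (A), we get $\langle p_k,x_k\rangle\ge0$. Hence $\|x_{k+1}\|^2\le\|x_k\|^2+N^{-2}$, and so
$$\|x_k\|\le N^{-1/2},\qquad k=0,\dots,N. \tag{4}$$

Let $J_i=\{k: i_k=i\}$, $\theta_i^N=|J_i|/N$ and $s_i^N=\frac1N\sum_{k\in J_i}p_k$. Let $z_i^N\in Z_i$ be the mean of the $z_k$ with $k\in J_i$, or any point of $Z_i$ if $J_i$ is empty. Concavity, (3) and (4) give, for all $x$ and $i$,
$$\theta_i^N h_i(x,z_i^N)\ \ge\ \frac1N\sum_{k\in J_i}h_i(x,z_k)\ \ge\ \langle s_i^N,x\rangle-N^{-1/2}.$$
Moreover, $\sum_i\theta_i^N=1$, and $\sum_i s_i^N=-x_N$ has norm at most $N^{-1/2}$. The triples $(\theta_i^N,z_i^N,s_i^N)$ do not depend on $x$ and lie in the compact sets $[0,1]\times Z_i\times\{s:\|s\|\le1\}$. Letting $N\to\infty$ along a subsequence on which they all converge proves the lemma. □

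We now consider the uncertain program
$$(P)\qquad \min_{x\in\mathbb{R}^n}\{f(x,u): g_i(x,v_i)\le0,\ i=1,\dots,m\},$$
with uncertain parameters $u\in\mathcal U$ and $v_i\in\mathcal V_i$.

**Assumption 2.1.** *The sets $\mathcal U\subset\mathbb{R}^{q_0}$ and $\mathcal V_i\subset\mathbb{R}^q$ are nonempty, convex and compact. The functions $f:\mathbb{R}^n\times\mathcal U\to\mathbb{R}$ and $g_i:\mathbb{R}^n\times\mathcal V_i\to\mathbb{R}$ are continuous, and convex in the first variable.*

**Assumption 2.2.** *For every $x\in\mathbb{R}^n$, the functions $f(x,\cdot)$ and $g_i(x,\cdot)$ are concave on $\mathcal U$ and $\mathcal V_i$, respectively. There is $\hat x\in\mathbb{R}^n$ with $g_i(\hat x,v_i)<0$ for all $v_i\in\mathcal V_i$, $i=1,\dots,m$.*

The hypotheses of [4, Theorem 3.2] imply both assumptions.

**Definition 2.1. (Robust feasible and solution sets)** *Put $\varphi(x):=\max_{u\in\mathcal U}f(x,u)$. The robust feasible set and the robust solution set of (P) are*
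$$F:=\{x\in\mathbb{R}^n: g_i(x,v_i)\le0\ \ \forall v_i\in\mathcal V_i,\ i=1,\dots,m\},$$
$$S:=\{x\in F:\varphi(x)\le\varphi(y)\ \ \forall y\in F\}.$$

**Definition 2.2. (Multiplier triple)** *A multiplier triple at $a\in F$ is a point $(\lambda^a,u^a,v^a)\in\mathbb{R}^m_+\times\mathcal U\times\prod_{i=1}^m\mathcal V_i$ such that*
$$0\in\partial_xf(a,u^a)+\sum_{i=1}^m\lambda_i^a\,\partial_xg_i(a,v_i^a),\qquad \lambda_i^ag_i(a,v_i^a)=0\ \ (i=1,\dots,m),\qquad f(a,u^a)=\varphi(a). \tag{5}$$

**Proposition 2.1. (Existence of multipliers)** *Under Assumptions 2.1 and 2.2, there is a multiplier triple at every $a\in S$.*

*Proof.* Take $Z_0=\mathcal U$, $h_0=f-\varphi(a)$, and $Z_i=\mathcal V_i$, $h_i=g_i$ for $i\ge1$. Condition (A) follows from $a\in F$ and the definition of $\varphi$. Condition (B) holds with some $i\ge1$ if $x\notin F$. It holds with $i=0$ if $x\in F$, since then $\varphi(x)\ge\varphi(a)$. Let $\theta_i,\bar z_i,s_i$ be given by Lemma 2.1.

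Summing (1) at $x=\hat x$ gives $\sum_{i=0}^m\theta_ih_i(\hat x,\bar z_i)\ge0$. The sum would be negative if $\theta_0=0$, so $\theta_0>0$.

Taking $x=a$ in (1) and using (A) gives $\theta_ih_i(a,\bar z_i)=0$ for every $i$. Thus (1) says that $s_i\in\theta_i\,\partial_xh_i(a,\bar z_i)$. (When $\theta_i=0$, it forces $s_i=0$.) Dividing $\sum_is_i=0$ by $\theta_0$, we obtain (5) with $\lambda_i^a=\theta_i/\theta_0$, $u^a=\bar z_0$ and $v_i^a=\bar z_i$. □

## 3 Characterizations of Solution Sets

In this section we describe $S$ by means of an arbitrary multiplier triple. The first result contains the sufficiency part of [4, Proposition 2.1] and the constant Lagrangian property [4, Theorem 3.1].

**Theorem 3.1. (Constant Lagrangian property)** *Let Assumption 2.1 hold, and let $(\lambda^a,u^a,v^a)$ be a multiplier triple at $a\in F$. Then $a\in S$, and there is $w\in\partial_xf(a,u^a)$ such that, for every $x\in S$,*
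$$f(x,u^a)=\varphi(x),\qquad \langle w,x-a\rangle=0,\qquad \lambda_i^ag_i(x,v_i^a)=0\ \ (i=1,\dots,m). \tag{6}$$
*In particular, the Lagrangian $f(\cdot,u^a)+\sum_{i=1}^m\lambda_i^ag_i(\cdot,v_i^a)$ equals $\varphi(a)$ throughout $S$.*

*Proof.* By (5), there are $w\in\partial_xf(a,u^a)$ and $w_i\in\partial_xg_i(a,v_i^a)$ with $w=-\sum_i\lambda_i^aw_i$. For every $x\in F$,
$$\varphi(x)\ \ge\ f(x,u^a)\ \ge\ \varphi(a)+\langle w,x-a\rangle\ \ge\ \varphi(a)-\sum_{i=1}^m\lambda_i^ag_i(x,v_i^a)\ \ge\ \varphi(a). \tag{7}$$
The second inequality is the subgradient inequality for $w$, with $f(a,u^a)=\varphi(a)$. The third combines the subgradient inequalities for the $w_i$ with $\lambda_i^ag_i(a,v_i^a)=0$. The last holds because each $\lambda_i^ag_i(x,v_i^a)$ is nonpositive.

It follows from (7) that $a\in S$. If $x\in S$, the two ends of (7) coincide, so equality holds throughout. This gives (6) and the value of the Lagrangian. □

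We can now prove the main theorem of [4].

**Theorem 3.2. (Multiplier characterization of the robust solution set)** *Let Assumptions 2.1 and 2.2 hold, and let $a\in S$. Then a multiplier triple at $a$ exists, and for every such triple $(\lambda^a,u^a,v^a)$,*
$$\begin{aligned}S=\{x\in F:\ &\lambda_i^ag_i(x,v_i^a)=0,\ i=1,\dots,m,\quad f(x,u^a)=\max_{u\in\mathcal U}f(x,u),\\ &\exists\,w_a\in\partial_xf(x,u^a)\cap\partial_xf(a,u^a),\ \ \langle w_a,x-a\rangle=0\}.\end{aligned}\tag{8}$$

*Proof.* Existence is Proposition 2.1.

[$\subseteq$] Let $x\in S$, and take $w_a=w$ from Theorem 3.1. In view of (6), it remains to show that $w\in\partial_xf(x,u^a)$. By (6), $f(x,u^a)=\varphi(a)=f(a,u^a)$ and $\langle w,x-a\rangle=0$. Hence, for all $y\in\mathbb{R}^n$,
$$f(y,u^a)\ge f(a,u^a)+\langle w,y-a\rangle=f(x,u^a)+\langle w,y-x\rangle.$$

[$\supseteq$] If $x$ belongs to the right-hand side of (8), then $x\in F$ and
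$$\varphi(a)=f(a,u^a)\ge f(x,u^a)+\langle w_a,a-x\rangle=\varphi(x).$$
Therefore $x\in S$. □

**Remark 3.1.** Assumption 2.2 is used only to produce a multiplier triple. Once a triple is given, (8) holds under Assumption 2.1 alone, and the same vector $w_a$ serves for all $x\in S$. The existence statement can fail without concavity [4, Example 2.1].

The following example shows the averaging at work.

**Example 3.1.** Let $n=2$, $m=1$ and $\mathcal U=\mathcal V_1=[-1,1]$. For $x=(\xi,\eta)$, put $f(x,u)=u\xi$ and $g_1(x,v)=v\eta-1$. Then $\varphi(x)=|\xi|$ and $F=\mathbb{R}\times[-1,1]$, and $a=(0,0)$ is both a robust solution and a Slater point. All subgradients have norm at most one, so no rescaling is needed in Lemma 2.1.

The iteration may use $u=1$ at $(0,0)$ and $u=-1$ at $(-1/N,0)$, alternating between these two points. The constraint is never used, so $\lambda_1^a=0$. Neither $u=1$ nor $u=-1$ satisfies (5), but the means converge to $u^a=0$, which does. Formula (8) then gives
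$$S=\{x\in F:0=|\xi|\}=\{0\}\times[-1,1].$$

## 4 Conclusions

For continuous convex–concave data, convex compact uncertainty sets and a robust Slater point, the multiplier characterization of the robust solution set follows from two computations. The estimate (4), followed by averaging and one passage to a subsequence, produces the multipliers, the worst-case parameters and the subgradients. The equality case of (7) then identifies all robust solutions. Concavity is used only to replace the parameters visited by their mean, and the Slater point only to show that the objective is used with positive limiting frequency.
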